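\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\F}{\mathrm F}

\begin{document}
\title{The worst-case Wasserstein error of\\ Schr\"odinger--F\"ollmer samplers with temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger--F\"ollmer sampler (SFS) approximates a target distribution by Euler steps of size $h$ on the unit time interval. Wang and Zhang (arXiv:2512.23965) bounded its $L^2$-Wasserstein error by $Cdh$ when the density ratio of the target to a Gaussian is smooth, $L$-Lipschitz and at least $\rho$. Their constant is exponential in $(L/\rho)^4$. We determine the worst-case error as a function of $h$, $L$, $\rho$ and $d$ together. Up to a power of $\log((1+L)/\rho)$, it is
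$\min\{\sqrt h,\,Lh/\sqrt\rho\}$
in every dimension. The upper bound holds for all step-sizes and needs no smoothness beyond Lipschitz continuity. The lower bound, valid once $L$, $1/\rho$ and $1/h$ exceed absolute constants, is attained by multimodal targets. Thus first-order convergence sets in at $h\approx\rho/L^2$. When the drift is estimated from $M$ Gaussian vectors that are reused at every step, we also improve the Monte Carlo term from $\sqrt{d/M}$ to $1/M$, and obtain the sharp order $\sqrt d/M$ for the gradient-free estimator, with polynomial constants.
\end{abstract}

\section{Introduction}

We consider the problem of drawing samples from a distribution
\[
\mu(\mathrm dx)\propto \ee^{-V(x)}\dd x,\qquad x\in\R^d,
\]
which may have many modes separated by regions of low density. Langevin algorithms approach $\mu$ by ergodicity, and must cross those regions repeatedly. F\"ollmer's diffusion \cite{Fol} instead arrives at $\mu$ at time one. With a temperature $\beta>0$, as introduced by Wang and Zhang \cite{WZ}, it reads
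\begin{equation}\label{eq:sde}
\mathrm dX_t=f_\beta(X_t,t)\dd t+\sqrt\beta\dd W_t,\quad X_0=0,\qquad
f_\beta(x,t):=\beta\nabla\log\E\, g_\beta\big(x+\sqrt{(1-t)\beta}\,\xi\big),
\end{equation}
where $g_\beta$ is the density of $\mu$ relative to $\mathcal N(0,\beta\mathbf I_d)$ and $\xi$ is standard Gaussian. The Euler scheme for \eqref{eq:sde} with step-size $h$ is called the Schr\"odinger--F\"ollmer sampler (SFS).

The usual hypothesis is that $g_\beta$ and some of its derivatives are $L_g$-Lipschitz and that $g_\beta\ge\rho>0$ \cite{TR,Huang}. For $\beta=1$, Huang et al.\ \cite{Huang} proved an $L^2$-Wasserstein bound of order $\sqrt{dh}$. The main theorems of \cite{WZ} give $Cdh$, and $Cdh+C\sqrt{d/M}$ when the drift is estimated from $M$ Gaussian vectors drawn once. Lin, Wang and Zhang \cite{LWZ} obtained $C(dh)^{3/2}|\ln h|+C\sqrt{d/M}$ for a Runge--Kutta scheme under more smoothness. In total variation, \cite{WZtv} gives $Cdh|\ln h|+Cd/M$ when the Gaussian vectors are redrawn at each step, and \cite{KN} treats densities that may vanish. For the closely related denoising diffusion samplers, Wasserstein bounds of order $\sqrt d\,h$ are known under Lipschitz-type conditions on the score; see St\'ephanovitch \cite{St} and Koike \cite{Ko}.

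For multimodal targets, the Wasserstein bounds above rest on Gronwall's inequality. In particular, the constant in \cite{WZ} contains the factor
\[
\exp(L_f^2),\qquad L_f=(1+L_g/\rho)\,\beta L_g/\rho .
\]
Well-separated modes force $\rho$ to be small, so this factor is largest for the targets that motivate the method. This leads to the following question.

\medskip
\emph{How does the error of SFS really depend on $L_g$ and $\rho$, and how small must $h$ be before convergence of order one appears?}
\medskip

We answer it up to logarithms. Put
\begin{equation}\label{eq:par}
L:=\sqrt\beta L_g,\qquad A:=\frac{1+L}{\rho},\qquad \ell:=1+\log A .
\end{equation}
Assuming only that $g_\beta$ is $L_g$-Lipschitz and at least $\rho$, we prove the following with absolute constants $c,C$.
\begin{itemize}
\item With the exact drift, the output $Y_1$ satisfies, for all $d$ and $h$,
\[
\W(\Law(Y_1),\mu)\le C\ell^5\sqrt\beta\,\min\Big\{\sqrt h,\ \frac{Lh}{\sqrt\rho}\Big\}.
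\]
\item Whenever $L$, $1/\rho$ and $1/h$ exceed absolute constants, some target has error at least $c\sqrt\beta\min\{\sqrt h,Lh/\sqrt\rho\}$. The dependence on $(h,\rho)$ is attained within the smooth class of \cite{WZ}.
\item With reused Gaussian vectors, the Monte Carlo term is at most $C\sqrt\beta A^4/M$ if $\nabla g_\beta$ is available. For the gradient-free estimator with $M\ge CA^3\sqrt d$, it is at most $C\sqrt\beta A^4\sqrt d/M$, and the order $\sqrt d/M$ is sharp.
\end{itemize}

The main contribution is the pair formed by the first two statements. For the upper bound we replace the diffusion by its Euler scheme on one dyadic block of time after another. Each replacement is measured in $\chi^2$-divergence, conditionally on the state at the start of the block, and is converted into a transport cost at the length scale of that block. Gronwall's inequality is used only on a final interval where its factor is bounded. For the lower bound we show that the scheme gives too much mass to light modes, and this mass has to be carried across gaps where the density ratio is of order $\rho$.

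Several ingredients are borrowed. The martingale property of the drift is classical \cite{Leh} and is used for discretization errors in \cite{Ko}. The weak error expansion follows Talay and Tubaro \cite{TT}. Our pointwise estimates use the argument behind the level-$k$ inequalities \cite{OD}. The passage from weak errors to $\W$ uses Peyre's inequality \cite{Pey}; negative Sobolev norms are applied to Langevin schemes in \cite{CCLZ}. For fresh randomness, it is known that unbiased drift noise acts only at second order \cite{DNR,WZtv}. To handle reused randomness we bound a conditional bias by mutual information, an idea of Russo and Zou \cite{RZ}.

Section \ref{sec:sfp} describes the diffusion. Section \ref{sec:main} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:con} concludes. Two auxiliary proofs are in the appendices.

\section{Schr\"odinger--F\"ollmer diffusion with temperatures}\label{sec:sfp}

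\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The standard Gaussian law is $\gamma$, and $Q_sF(x):=\E F(x+\sqrt s\,\xi)$ with $\xi\sim\gamma$. The $L^2$-Wasserstein distance, relative entropy and $\chi^2$-divergence are $\W$, $\KL$ and $\chi^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $h=1/N$ we put $t_n=nh$ and $s_n=1-t_n$. For $t\in[t_n,t_{n+1})$ we put $\underline t=t_n$, $\bar t=t_{n+1}$ and $s=1-t$.

We use the following standard facts about functions of $\xi\sim\gamma$, valid in every dimension \cite{BGL,BGH,Pis}.
\begin{itemize}
\item[(G1)] For locally Lipschitz $F$ and $p\ge2$, $\Var F\le\E|\nabla F|^2$ and $\|F-\E F\|_p\le C\sqrt p\,\|\nabla F\|_p$.
\item[(G2)] If $F$ is $K$-Lipschitz, then $\PP(F>\E F+K\sqrt{2z})\le \ee^{-z}$ and $|\mathrm{Cov}(F,G)|\le K\,\E|\nabla G|$.
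\item[(G3)] If $P$ is a polynomial of degree $k$ and $p\ge2$, then $\|P\|_p\le(p-1)^{k/2}\|P\|_2$.
\item[(G4)] $\Ent_\gamma(F^2)\le2\E|\nabla F|^2$, and $\W^2(\pi,\gamma)\le2\KL(\pi|\gamma)$ for every probability measure $\pi$.
\end{itemize}
Peyre's inequality \cite{Pey} states that $\W(\pi,\pi')\le2\sup\{\int\psi\dd(\pi'-\pi):\int|\nabla\psi|^2\dd\pi\le1\}$. Hence, if $\pi$ satisfies the Poincar\'e inequality $\Var_\pi\psi\le C_P\int|\nabla\psi|^2\dd\pi$, then
\begin{equation}\label{eq:peyre}
\W^2(\pi,\pi')\le4C_P\,\chi^2(\pi'|\pi).
\end{equation}

\subsection{The Schr\"odinger--F\"ollmer process and its drift}

\begin{assumption}\label{ass}
The density ratio $g_\beta=\mathrm d\mu/\mathrm d\mathcal N(0,\beta\mathbf I_d)$ is $L_g$-Lipschitz, with $L_g>0$, and $g_\beta\ge\rho>0$.
\end{assumption}

Dividing the state by $\sqrt\beta$ turns \eqref{eq:sde}, and each sampler below, into its version at temperature one for $g(x):=g_\beta(\sqrt\beta x)$. This function is $L$-Lipschitz and at least $\rho$, and Wasserstein distances are divided by $\sqrt\beta$. \emph{In this subsection and in all proofs we therefore take $\beta=1$.} Define
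\[
u_t:=Q_sg,\qquad b_t:=\nabla\log u_t,\qquad H_t:=\nabla b_t,\qquad m_t:=u_t+L\sqrt s .
\]
Let $\mu_{t,x}$ be the probability measure with density $g/u_t(x)$ relative to $\mathcal N(x,s\mathbf I_d)$. For a bounded measurable $\psi$, put $v_t(x):=\int\psi\dd\mu_{t,x}=Q_s(\psi g)(x)/u_t(x)$.

\begin{prop}\label{prop:point}
Let Assumption \ref{ass} hold. At every $t<1$ and $x\in\R^d$,
\begin{gather}
|b_t|\le\frac L{u_t},\qquad \|H_t\|_\F\le\frac{L}{u_t\sqrt s}+\frac{L^2}{u_t^2},\label{eq:crude}\\
|b_t|\le\frac{C\sqrt\ell L}{m_t}\le C\sqrt{\frac\ell s},\qquad
\|H_t\|_\F\le\frac{C\ell L}{m_t\sqrt s}\le\frac{C\ell}s,\label{eq:fine}\\
|\nabla v_t|\le C\sqrt{\frac\ell s}\,\|\psi\|_{L^2(\mu_{t,x})},\qquad
\|\nabla^2v_t\|_\F\le\frac{C\ell}s\,\|\psi\|_{L^2(\mu_{t,x})}.\label{eq:v}
\end{gather}
Moreover, $\mu_{t,x}$ satisfies the Poincar\'e inequality with constant $2s\,m_t(x)/\rho$.
\end{prop}

The proof is in Appendix \ref{app:point}. By \eqref{eq:crude}, the drift is bounded and its Lipschitz constant is integrable in time, so \eqref{eq:sde} has a unique strong solution. By Girsanov's theorem it is the Doob transform of Brownian motion by $u$. Thus, given $X_\tau=x$, the variable $X_t$ has density $u_t/u_\tau(x)$ relative to $\mathcal N(x,(t-\tau)\mathbf I_d)$, and $X_1$ has law $\mu_{\tau,x}$. Starting from $X_0=0$, we get
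\begin{equation}\label{eq:inv}
X_1\sim\mu,\qquad \E\big[1/u_t(X_t)\big]=1 .
\end{equation}
Both $u$ and $uv$ solve the backward heat equation. With $\mathcal L:=\partial_t+b\cdot\nabla+\frac12\Delta$, differentiation gives
\begin{equation}\label{eq:gen}
\mathcal Lb=0,\qquad\mathcal Lv=0,\qquad\mathcal L\nabla v=-H\nabla v .
\end{equation}

\section{Schr\"odinger--F\"ollmer samplers with temperatures}\label{sec:main}

\subsection{The sampler with exact drift}

With $\Delta W_n:=W_{t_{n+1}}-W_{t_n}$, the sampler is
\begin{equation}\label{eq:euler}
Y_{t_{n+1}}=Y_{t_n}+hf_\beta(Y_{t_n},t_n)+\sqrt\beta\,\Delta W_n,\qquad Y_0=0 .
\end{equation}
Recall $L$, $A$ and $\ell$ from \eqref{eq:par}.

\begin{thm}[Main result: upper bound with exact drift]\label{thm:up}
Let Assumption \ref{ass} hold. For all $d,N\in\mathbb N$ and $\beta>0$,
\[
\W(\Law(Y_1),\mu)\le C\sqrt\beta\,\min\Big\{\ell^{5/2}\sqrt h,\ \ell^5\,\frac{Lh}{\sqrt\rho}\Big\}.
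\]
\end{thm}

\begin{thm}[Main result: matching lower bound]\label{thm:low}
There are absolute constants $c,L_0,\rho_0,N_0>0$ with the following property. For all $d\in\mathbb N$, $\beta>0$, $L\ge L_0$, $0<\rho\le\rho_0$ and $N\ge N_0$, some target satisfies Assumption \ref{ass} with $L_g=L/\sqrt\beta$ and
\[
\W(\Law(Y_1),\mu)\ge c\sqrt\beta\,\min\Big\{\sqrt h,\ \frac{Lh}{\sqrt\rho}\Big\}.
\]
Its density ratio is $C^\infty$. For $L=L_0$, the first three derivatives of $g_\beta(\sqrt\beta\,\cdot)$ are bounded by an absolute constant.
\end{thm}

By the last sentence, the additional smoothness assumed in \cite{WZ} improves neither the factor $\rho^{-1/2}$ nor the order $\sqrt h$ in the range $h\ge\rho$. Solving the two bounds for $N$ gives the cost of the method.

\begin{prop}
Let $N_\epsilon:=\min\{\beta/\epsilon^2,\ \beta L_g/(\sqrt\rho\,\epsilon)\}$. Every $N\ge C\ell^5N_\epsilon$ gives error at most $\epsilon$ for all targets satisfying Assumption \ref{ass}. In the parameter range of Theorem \ref{thm:low}, such a guarantee requires $N\ge cN_\epsilon$.
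\end{prop}

\begin{table}[h]
\centering\small
\caption{$L^2$-Wasserstein bounds for the sampler \eqref{eq:euler} with $\beta=1$ and $g\ge\rho$.}
\begin{tabular}{lccc}
\toprule
&Lipschitz functions&Order in $d,h$&Dependence on $L,\rho$\\
\midrule
\cite{Huang}&$g,\nabla g$&$\sqrt{dh}$&exponential\\
\cite{WZ}&$g,\nabla g,\nabla^2g$&$dh$&exponential\\
This work, $h\le\rho/L^2$&$g$&$h$&$\ell^5L/\sqrt\rho$\\
This work, $h\ge\rho/L^2$&$g$&$\sqrt h$&$\ell^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Example: Gaussian mixture distributions.}
If $g_\beta$ is Lipschitz but has no positive lower bound, \cite{Huang,WZ} suggest running the sampler on $\mu_\rho=(1-\rho)\mu+\rho\,\mathcal N(0,\beta\mathbf I_d)$. By (G1) and (G4), $\W^2(\mu_\rho,\mu)\le2\beta\rho\log(1+L^2)$. With $\rho=h$, Theorem \ref{thm:up} bounds the distance from the output to $\mu$ itself by
\[
C\sqrt{\beta h}\,\log^{5/2}\big(\ee(1+L)/h\big).
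\]
For $\mu=\sum_i\theta_i\,\mathcal N(\alpha_i,\lambda\mathbf I_d)$ with $|\alpha_i|\le R$ and $\lambda\le\beta/2$, completing the square shows that one may take
$\log L=R^2/\beta+\frac{d+1}2\log(\beta/\lambda)$.
The bound is then polynomial in $R$ and $d$, whatever the number of components, whereas $\exp(L_f^2)$ is doubly exponential in these parameters.

\subsection{The sampler with inexact drift}

Let $\xi_1,\dots,\xi_M\sim\gamma$ be independent of each other and of $W$. They are drawn once. Put $z_j:=x+\sqrt{s_n\beta}\,\xi_j$ and consider
\begin{equation}\label{eq:est}
\widetilde f^{\,\mathrm{grad}}_\beta(x,t_n):=\beta\,\frac{\sum_j\nabla g_\beta(z_j)}{\sum_jg_\beta(z_j)},
\qquad
\widetilde f^{\,\mathrm{free}}_\beta(x,t_n):=\sqrt{\frac\beta{s_n}}\;\frac{\sum_j\xi_j\,g_\beta(z_j)}{\sum_jg_\beta(z_j)},
\end{equation}
with $\nabla g_\beta:=0$ where $g_\beta$ is not differentiable. Let $\widetilde Y^{\mathrm{grad}}$ and $\widetilde Y^{\mathrm{free}}$ solve \eqref{eq:euler} with these drifts.

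The two expressions are equated in \cite[(3.9)]{WZ}, but Stein's identity does not hold for sample means. For $g_\beta\equiv1$ the first vanishes and the second does not. The Lipschitz estimate used in \cite{WZ} is the one for the first expression. We treat the two separately.

\begin{thm}[Main result: error bounds with inexact drift]\label{thm:mc}
Let Assumption \ref{ass} hold, and let $\mathcal E_h$ be the right-hand side in Theorem \ref{thm:up}. For all $d,N,M\in\mathbb N$,
\begin{equation}\label{eq:mc1}
\W(\Law(\widetilde Y_1^{\mathrm{grad}}),\mu)\le\sqrt2\,\mathcal E_h+C\sqrt\beta\,\frac{A^4}M .
\end{equation}
If $M\ge CA^3\sqrt d$, then also
\begin{equation}\label{eq:mc2}
\W(\Law(\widetilde Y_1^{\mathrm{free}}),\mu)\le\sqrt2\,\mathcal E_h+C\sqrt\beta\,\frac{A^4\sqrt d}M .
\end{equation}
\end{thm}

The order $\sqrt d/M$ is sharp. For $g_\beta\equiv1$ we have $\widetilde Y_1^{\mathrm{free}}=\sqrt\beta(W_1+c_0\bar\xi)$, where $\bar\xi:=M^{-1}\sum_j\xi_j$ and $c_0:=\sum_{n<N}h/\sqrt{s_n}\ge1$. The error is therefore
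\[
\sqrt{\beta d}\,\Big(\sqrt{1+c_0^2/M}-1\Big)\ge(\sqrt2-1)\frac{\sqrt{\beta d}}M .
\]
For fixed $L_g,\rho,\beta$, accuracy $\epsilon\le1$ now costs $NM=\mathcal O(\epsilon^{-2})$ evaluations with gradients and $\mathcal O(\sqrt d\,\epsilon^{-2})$ without them. The corresponding count in \cite{WZ} is $\mathcal O(d^2\epsilon^{-3})$.

\section{Proof of Theorems \ref{thm:up}, \ref{thm:low} and \ref{thm:mc}}\label{sec:proof}

We interpolate the scheme by $\mathrm dY_t=b_{\underline t}(Y_{\underline t})\dd t+\mathrm dW_t$ and write $\nu:=\Law(Y_1)$. Fix grid times $\tau\le\tau'<1$ and start the exact diffusion at $X_\tau=x$. For $t\in[\tau,\tau']$ put
\[
e_t:=b_t(X_t)-b_{\underline t}(X_{\underline t})=\int_{\underline t}^tH_r(X_r)\dd W_r,\qquad
R_t:=\exp\Big(-\int_\tau^te_r\cdot\mathrm dW_r-\frac12\int_\tau^t|e_r|^2\dd r\Big).
\]
The stochastic integral formula for $e_t$ follows from \eqref{eq:gen}. Since $e$ is bounded, Girsanov's theorem shows that under $R_{\tau'}\cdot\PP$ the process $X$ follows the Euler scheme on $[\tau,\tau']$ and the exact diffusion afterwards. The next lemma serves both the upper and the lower bound.

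\begin{lem}\label{lem:weak}
Let $\Theta:=h\int_\tau^{\tau'}\sup_y\|H_t(y)\|_\F^2\dd t$. If $q\ge1$ and $q^2\Theta\le1/8$, then
\begin{equation}\label{eq:R}
\E R_t^q\le\exp(2q^2\Theta),\qquad t\in[\tau,\tau'].
\end{equation}
For every bounded measurable $\psi$, with derivatives evaluated at $(t,X_t)$,
\begin{equation}\label{eq:weak}
\E\big[(R_{\tau'}-1)\psi(X_1)\big]
=-\int_\tau^{\tau'}(\bar t-t)\,\E\Big[R_t\big(\mathrm{tr}(H\nabla^2v)-2e_t\cdot H\nabla v-e_t\cdot\nabla^2v\,e_t\big)\Big]\dd t .
\end{equation}
\end{lem}

\begin{proof}
Let $a_n:=\int_{t_n}^{t_{n+1}}\sup_y\|H_t(y)\|_\F^2\dd t$. It\^o's formula and induction on $j$ give
\[
\E[|e_t|^{2j}\mid\mathcal F_{t_n}]\le(2j-1)!!\,a_n^j,\qquad t\in[t_n,t_{n+1}).
\]
Hence $\E[\ee^{\lambda|e_t|^2}\mid\mathcal F_{t_n}]\le(1-2\lambda a_n)^{-1/2}\le\ee^{2\lambda a_n}$ if $0\le\lambda a_n\le1/4$. Take $\lambda=2q^2h$, apply Jensen's inequality in time on each step, and condition successively. This gives $\E\exp(2q^2\int_\tau^{\tau'}|e|^2)\le\ee^{4q^2\Theta}$. Cauchy--Schwarz against the exponential martingale of $-2q\int e\cdot\mathrm dW$ gives $\E R_t^q\le(\E\exp(2q^2\int_\tau^t|e|^2))^{1/2}$, which proves \eqref{eq:R}.

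Under $R_{\tau'}\cdot\PP$ the drift of $X$ on $[\tau,\tau']$ is $b-e$. By \eqref{eq:gen}, inside each step and for a Brownian motion $W'$,
\begin{gather*}
\mathrm dv=-e\cdot\nabla v\dd t+\nabla v\cdot\mathrm dW',\qquad
\mathrm de=-He\dd t+H\dd W',\\
\mathrm d\nabla v=-(H\nabla v+\nabla^2v\,e)\dd t+\nabla^2v\dd W' .
\end{gather*}
All coefficients are bounded because $\tau'<1$. The left side of \eqref{eq:weak} thus equals $-\int_\tau^{\tau'}\E[R_t\,e_t\cdot\nabla v]\dd t$. The process $e\cdot\nabla v$ vanishes at the start of each step, and its drift is the expression multiplying $R_t$ in \eqref{eq:weak}. Fubini's theorem finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

For a large absolute constant $C_0\ge1$, set
\[
s_*:=\min\Big\{1,\ h\big\lceil\max\{C_0\ell^4,\,A^{-2}/h\}\big\rceil\Big\},\qquad t_*:=1-s_* .
\]
Let $\widehat X$ equal $Y$ on $[0,t_*]$ and follow the exact diffusion, driven by the same $W$, on $[t_*,1]$.

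\medskip\noindent\emph{Step 1: change of measure.}
If $\tau<\tau'\le t_*$, then \eqref{eq:fine} gives $\Theta\le Ch\ell^2/s_*\le C/(C_0\ell^2)$. We fix $C_0$ so that \eqref{eq:R} applies with $q=4\ell$. Then $\|R_t\|_{4\ell}\le2$ for every starting point.

Let $q'$ be conjugate to $q=4\ell$. By \eqref{eq:inv} and $u\ge\rho$, we have $\|1/u_t(X_t)\|_{q'}\le\rho^{-1/q}\le\ee$. H\"older's inequality, with $\tau=0$ and $\tau'=t_*$, gives
\begin{equation}\label{eq:invhat}
\E\big[1/u_t(\widehat X_t)\big]\le2\ee,\qquad\text{and hence}\qquad
\E|b_t(\widehat X_t)|^2\le2\ee L^2/\rho,\qquad t<1 .
\end{equation}

\medskip\noindent\emph{Step 2: the $\chi^2$ error of one block.}
Let $\tau<\tau'\le t_*$ be grid times with $\sigma:=1-\tau\le2(1-\tau')$. Start from $x$ at time $\tau$. Let $\nu_x$ be the terminal law when Euler steps are used on $[\tau,\tau']$ only. Write $\mu_x:=\mu_{\tau,x}$ and $\chi:=\chi^2(\nu_x|\mu_x)^{1/2}$. We claim that
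\begin{equation}\label{eq:chi}
\chi\le\frac{C\ell^2Lh}{\sqrt\sigma\,m_\tau(x)} .
\end{equation}
By \eqref{eq:fine}, both $|e_t|\le C\sqrt{\ell/\sigma}$ and $|e_t|\le C\sqrt\ell L\,(m_t(X_t)^{-1}+m_{\underline t}(X_{\underline t})^{-1})$ hold. We use the first bound in the second term of \eqref{eq:weak}, and each bound once in the third term. With \eqref{eq:fine} and \eqref{eq:v}, each of the three terms is then at most
\[
C\ell^2L\sigma^{-3/2}\Big(\frac1{m_t(X_t)}+\frac1{m_{\underline t}(X_{\underline t})}\Big)\|\psi\|_{L^2(\mu_{t,X_t})}
\]
in absolute value. The last factor has $L^2$ norm $\|\psi\|_{L^2(\mu_x)}$. For $t\in[\tau,\tau']$,
\[
\frac{m_\tau(x)}{m_t(X_t)}\le\sqrt2+\sqrt2\,\frac{(u_\tau(x)-u_t(X_t))_+}{L\sqrt\sigma}.
\]
On the set $\{u_t<u_\tau(x)\}$, the law of $X_t$ is dominated by $\mathcal N(x,(t-\tau)\mathbf I_d)$. Under this Gaussian, the $L$-Lipschitz function $u_t$ has mean $u_\tau(x)$. So (G1) gives $\|m_\tau(x)/m_t(X_t)\|_4\le C$. H\"older's inequality with exponents $4,4,2$ in \eqref{eq:weak} now yields
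\[
\Big|\int\psi\dd(\nu_x-\mu_x)\Big|\le\frac{C\ell^2Lh}{\sqrt\sigma\,m_\tau(x)}\,\|\psi\|_{L^2(\mu_x)},
\]
and \eqref{eq:chi} follows by duality.

\medskip\noindent\emph{Step 3: the transport cost of one block.}
By \eqref{eq:peyre}, Proposition \ref{prop:point} and \eqref{eq:chi},
\begin{equation}\label{eq:T1}
\W^2(\nu_x,\mu_x)\le\frac{8\sigma m_\tau(x)}\rho\,\chi^2\le\frac{C\ell^4L^2h^2}{\rho\,u_\tau(x)} .
\end{equation}
For a second estimate, suppose $\nu_x\ne\mu_x$ and write $\nu_x-\mu_x=\varepsilon(\nu^+-\nu^-)$ with mutually singular probability measures $\nu^\pm=f^\pm\mu_x$. Then $\varepsilon\le\chi$ and $\|f^\pm\|_{L^2(\mu_x)}\le\chi/\varepsilon$, so $\KL(\nu^\pm|\mu_x)\le2\log(\chi/\varepsilon)$.

Let $\gamma_x:=\mathcal N(x,\sigma\mathbf I_d)$ and $w:=\mathrm d\mu_x/\mathrm d\gamma_x$. By (G1), $\int w\dd\mu_x\le1+L^2/\rho^2\le A^2$. The variational formula for entropy gives
\[
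\KL(\nu^\pm|\gamma_x)=\KL(\nu^\pm|\mu_x)+\int\log w\dd\nu^\pm\le4\log(\chi/\varepsilon)+2\log A .
\]
Leave the common mass in place and move $\nu^+$ to $\nu^-$ through $\gamma_x$. By (G4), \eqref{eq:chi} and $m_\tau\ge L\sqrt\sigma$,
\begin{equation}\label{eq:T2}
\W^2(\nu_x,\mu_x)\le8\sigma\varepsilon\big(4\log(\chi/\varepsilon)+2\log A\big)\le C\sigma\ell\chi\le C\ell^3h .
\end{equation}

Define $\tau_k$ by $1-\tau_k=\max\{h\lceil N2^{-k}\rceil,s_*\}$. Since $s_*\ge A^{-2}$, this sequence goes from $0$ to $t_*$ in at most $3\ell$ blocks, each admissible in Step 2. Let $\nu^{(k)}$ be the terminal law when Euler steps are used on $[0,\tau_k]$ only, so that $\nu^{(0)}=\mu$. The measures $\nu^{(k)}$ and $\nu^{(k+1)}$ are the mixtures of $\mu_x$ and $\nu_x$ over $x=Y_{\tau_k}$. We average \eqref{eq:T1} and \eqref{eq:T2}, using the convexity of $\W^2$ and \eqref{eq:invhat}. The triangle inequality over $k$ then gives
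\begin{equation}\label{eq:first}
\W(\Law(\widehat X_1),\mu)\le C\min\big\{\ell^{5/2}\sqrt h,\ \ell^3Lh/\sqrt\rho\big\}.
\end{equation}

\medskip\noindent\emph{Step 4: the final interval when $C_0\ell^4h\le A^{-2}$.}
Here $s_*\le2A^{-2}$. For $t_n\ge t_*$,
\[
\widehat X_{t_n}-Y_{t_n}=h\sum_{t_*\le t_k<t_n}\big(b_{t_k}(\widehat X_{t_k})-b_{t_k}(Y_{t_k})\big)+\int_{t_*}^{t_n}(\bar t-t)H_t(\widehat X_t)\dd W_t .
\]
On $[t_*,1)$ the process $b_t(\widehat X_t)$ is a martingale with diffusion coefficient $H_t(\widehat X_t)$. By \eqref{eq:invhat}, the stochastic integral therefore has $L^2$ norm at most $CLh/\sqrt\rho$. By \eqref{eq:crude},
\[
h\sum_{t_*\le t_k<1}\sup_y\|H_{t_k}(y)\|\le2A\sqrt{s_*}+A^2s_*\le5 .
\]
The discrete Gronwall inequality gives $\|\widehat X_1-Y_1\|_2\le CLh/\sqrt\rho$. This is also at most $C\sqrt h$, because $h\le A^{-2}$.

\medskip\noindent\emph{Step 5: the final interval when $C_0\ell^4h>A^{-2}$.}
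Here $s_*\le C\ell^4h$, and
\begin{equation}\label{eq:last}
\|\widehat X_1-Y_1\|_2\le\int_{t_*}^1\|b_t(\widehat X_t)\|_2\dd t+h\sum_{t_*\le t_n<1}\|b_{t_n}(Y_{t_n})\|_2 .
\end{equation}
By \eqref{eq:fine}, the right side is at most $C\sqrt{\ell s_*}\le C\ell^{5/2}\sqrt h$.

For the other bound, \eqref{eq:invhat} shows that the integral is at most $Cs_*L/\sqrt\rho$. To estimate the sum, put $a:=L\sqrt{\ell s_*}$ and $F_t:=(u_t(Y_t)+a)^{-2}$. We have $\mathrm du_t(Y_t)=\nabla u_t\cdot\mathrm dY_t$ and $|\nabla u_t|\le L$. So the drift of $F$ is at most
\[
F_t\big(CL\sqrt{\ell/s}\,/a+3L^2/a^2\big).
\]
The factor in parentheses has integral at most $C$ over $[t_*,1]$. Hence $\E F_t\le C\,\E F_{t_*}\le C/\rho$, by \eqref{eq:invhat}. Since $u_{t_n}+a\le m_{t_n}\sqrt{\ell s_*/s_n}$, \eqref{eq:fine} gives
\[
\|b_{t_n}(Y_{t_n})\|_2\le C\ell\sqrt{s_*/s_n}\;L/\sqrt\rho .
\]
Thus \eqref{eq:last} is at most $C\ell s_*L/\sqrt\rho\le C\ell^5Lh/\sqrt\rho$. Adding \eqref{eq:first} to the bounds of Step 4 or Step 5 proves the theorem.\qed

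\subsection{Proof of Theorem \ref{thm:low}}

It suffices to take $d=1$. Indeed, if $g$ depends only on the first coordinate, that coordinate of the sampler follows the one-dimensional scheme, and projection does not increase $\W$.

\medskip\noindent\emph{Step 1: the target.}
Fix smooth $1$-periodic functions $G_1,G_2\ge0$ that are positive exactly on $(0,0.1)+\mathbb Z$ and $(0.5,0.6)+\mathbb Z$, respectively. Fix a smooth $1$-periodic $\psi$ with values in $[0,1]$, equal to $0$ within distance $0.1$ of $\operatorname{supp}G_1$ and to $1$ within distance $0.1$ of $\operatorname{supp}G_2$.

A smooth periodic $F\ge0$ satisfies $F'^2\le2\|F''\|_\infty F$, and we set $F'^2/F:=0$ on its zero set. Thus $I:=\int_0^1G_2'^2/G_2$ is finite. Define
\[
\Phi(\theta):=\int_0^1\!\!\int_0^1Q_sG_2\cdot\big((\log Q_s(G_1+\theta G_2))''\big)^2\dd x\dd s\in[0,\infty].
\]
For $x\in[0.51,0.54]$, the unique nearest point of $\operatorname{supp}G_1$ is $0.1$. The probability measure proportional to $G_1(y)\ee^{-(y-x)^2/2s}\dd y$ concentrates there as $s\to0$, so $s(\log Q_sG_1)'(x)\to0.1-x$. It follows that
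\[
\int_{0.51}^{0.54}(\log Q_sG_1)''\dd x=-\frac{0.03+o(1)}s .
\]
On this interval $Q_sG_2\ge c$. By Cauchy--Schwarz, the inner integral in $\Phi(0)$ is at least $c/s^2$ for small $s$, so $\Phi(0)=\infty$. By Fatou's lemma we can fix an absolute $\theta>0$ with
\begin{equation}\label{eq:theta}
\Phi(\theta)>I .
\end{equation}
For $\kappa\ge1$ and $0<r\le1$, put
\[
G_0:=G_1+\theta G_2,\qquad G:=G_0+r,\qquad g(x):=G(\kappa x)/Z,\qquad Z:=\E\, G(\kappa\xi).
\]
Then $c\le Z\le C$. So $g$ is $C_1\kappa$-Lipschitz and at least $r/C_1$, for an absolute $C_1$.

We multiply space by $\kappa$ and time by $\kappa^2$, keeping the same letters for the processes. The horizon becomes $T=\kappa^2$ and the step-size becomes $\eta=\kappa^2h$. With $s=T-t$ and $U:=Q_sG$, we now have $b=U'/U$, $H=b'$ and $v=Q_s(\psi G)/U$. Identities \eqref{eq:gen} and Lemma \ref{lem:weak} hold in these units, with $\eta$ in place of $h$. The variable $X_t$ modulo $1$ has density $p_tU/Z$. Here $p_t$ is the periodized $\mathcal N(0,t)$ density, which tends to $1$ in $C^1$ as $t\to\infty$.

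In Steps 2--4, limits are taken along an arbitrary sequence with $\kappa\to\infty$, $r\to0$ and $\eta\le r$. We prove that
\begin{equation}\label{eq:mass}
\liminf\ \eta^{-1}\,\E[\psi(Y_T)-\psi(X_T)]>0 .
\end{equation}

\medskip\noindent\emph{Step 2: the leading term.}
Uniformly in $r$ and $x$,
\begin{equation}\label{eq:per}
|\partial_x^j\log U|+|\partial_x^jv|\le Cs^{-j}\ee^{-s},\qquad j=1,2,3 .
\end{equation}
For $s\ge1$ this follows from Fourier series and $U\ge c$. For $s\le1$, the weight $w=G(x+\sqrt s\,\xi)/U$ has mean one and is at most $\ee^{C/s}$. For $|\phi|\le1$ and the Hermite polynomial $\mathrm{He}_j$, H\"older's inequality with exponent $2/s$ and (G3) give
\[
|\partial_x^jQ_s(\phi G)|/U\le s^{-j/2}\,\E[w|\mathrm{He}_j(\xi)|]\le Cs^{-j}.
\]
Taking $\phi=1$ and $\phi=\psi$ and applying the quotient rule gives \eqref{eq:per}.

In this proof let $s_*$ be a multiple of $\eta$ in $[\eta^{1/20},2\eta^{1/20}]$. Put $t_*=T-s_*$, and let $\widehat X$ switch from the Euler scheme to the diffusion at $t_*$. By \eqref{eq:per} and Lemma \ref{lem:weak}, for $t\le t_*$,
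\[
\|e_t\|_4\le C\sqrt\eta\,s_*^{-2},\qquad\|R_t-1\|_2\le C\sqrt\eta\,s_*^{-2}.
\]
Let $J(t):=\E[(Hv'')(t,X_t)]$. Differentiating \eqref{eq:gen} gives $\mathcal L(Hv'')=-3H^2v''-HH'v'+H'v'''$, so $|J'(t)|\le Cs^{-6}\ee^{-s}$. In \eqref{eq:weak} we can therefore drop the terms containing $e_t$, replace $R_t$ by $1$, and replace $\bar t-t$ by its mean $\eta/2$. This gives
\begin{equation}\label{eq:lead}
\eta^{-1}\E[\psi(\widehat X_T)-\psi(X_T)]=-\frac12\int_0^{t_*}J(t)\dd t+\mathcal O(\sqrt\eta\,s_*^{-6}),
\end{equation}
and the remainder is $\mathcal O(\eta^{1/5})$.

\medskip\noindent\emph{Step 3: its sign.}
By \eqref{eq:gen}, $\mathcal L(vb^2+2bv')=vH^2+2Hv''$. The value of $vb^2+2bv'$ at time $0$ tends to zero, by \eqref{eq:per}. Hence
\begin{equation}\label{eq:sign}
-2\int_0^{t_*}J\dd t=\int_0^{t_*}\E[vH^2]\dd t-\E\big[(vb^2+2bv')(t_*,X_{t_*})\big]+o(1).
\end{equation}
Since $Uv\ge\theta Q_sG_2$, Fatou's lemma gives $\liminf Z\int_0^{t_*}\E[vH^2]\dd t\ge\theta\Phi(\theta)$. After an integration by parts, $Z$ times the expectation at $t_*$ equals
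\[
\int_0^1p_{t_*}\,v\,\frac{U'^2}U\dd x-2\int_0^1(p_{t_*}U')'\,v\dd x .
\]
Here $U\to G_0$ in $C^2$, $0\le v\le1$, and $v\to\psi$ on $\{G_0>0\}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:glaeser}
U'^2/U\le Q_s(G_0'^2/G_0)\le C,
\end{equation}
and the middle term tends to zero outside $\operatorname{supp}G_0$. By dominated convergence the limit is
\[
\int_0^1\psi\,G_0'^2/G_0-2\int_0^1G_0''\psi=\theta I .
\]
So the lower limit of \eqref{eq:lead} is at least $\theta(\Phi(\theta)-I)/(4\int_0^1G_0)$, which is positive by \eqref{eq:theta}.

\medskip\noindent\emph{Step 4: the final interval.}
Let $D$ denote the distance to $\operatorname{supp}G_0$. For $s\le s_*$ and small $\eta$, we have $|b|\le C\ee^{-c/s_*}/r\le\eta^2$ on $\{D\ge0.02\}$. Everywhere, \eqref{eq:glaeser} gives $\eta|b|\le C\eta/\sqrt r\le C\sqrt\eta$. Outside an event of probability $\mathcal O(\ee^{-c/s_*})=o(\eta)$, the Brownian motion oscillates by at most $0.005$ on $[t_*,T]$. Suppose that this is so.

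If $D(Y_{t_*})\ge0.04$, both $\widehat X$ and $Y$ stay in $\{D\ge0.02\}$, and $|\widehat X_T-Y_T|\le2\eta^2$. Now let $D(Y_{t_*})<0.04$. If either process reaches $\{D\ge0.04\}$, with $Y$ observed at grid times, it first does so with $D\le0.045+C\sqrt\eta$. Afterwards it moves by at most $0.005+\eta^2$. Both processes thus end within $0.1$ of the component of $\operatorname{supp}G_0$ nearest to $Y_{t_*}$, and $\psi(\widehat X_T)=\psi(Y_T)$. Hence $\E|\psi(\widehat X_T)-\psi(Y_T)|=o(\eta)$, and \eqref{eq:mass} follows.

\medskip\noindent\emph{Step 5: from misplaced mass to distance.}
Since the sequence was arbitrary, there are absolute $\kappa_0\ge1$, $r_0\in(0,1]$ and $c>0$ such that $\E[\psi(Y_T)-\psi(X_T)]\ge c\eta$ whenever $\kappa\ge\kappa_0$ and $\eta\le r\le r_0$. For all $x,y$,
\[
|\psi(y)-\psi(x)|\le C|y-x|\,\mathbf 1_{\{G_0(x)=0\}}+100|y-x|^2,
\]
and $\PP(G_0(X_T)=0)\le r/Z$. Let $\omega:=\kappa\W(\nu,\mu)$ be the error in the rescaled units. An optimal coupling gives $c\eta\le C(\sqrt r\,\omega+\omega^2)$. As $\eta\le r$, this implies $\omega\ge c\eta/\sqrt r$, that is,
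\[
\W(\nu,\mu)\ge c\kappa h/\sqrt r .
\]
Take $L_0=C_1\kappa_0$, $\rho_0=r_0/C_1$ and $N_0=\kappa_0^2/r_0$, and choose
\[
\kappa=\min\{L/C_1,\sqrt{r_0/h}\},\qquad r=\max\{C_1\rho,\kappa^2h\}.
\]
Then $g$ satisfies Assumption \ref{ass}, and $\kappa h/\sqrt r\ge c\min\{\sqrt h,Lh/\sqrt\rho\}$. For $L=L_0$ we have $\kappa=\kappa_0$, which gives the bound on the derivatives.\qed

\subsection{Proof of Theorem \ref{thm:mc}}

The first lemma reduces the theorem to an entropy estimate. It is proved in Appendix \ref{app:transfer}.

\begin{lem}\label{lem:transfer}
For every probability measure $\nu'$,
\[
\W(\nu',\mu)\le\sqrt2\,\W(\nu,\mu)+CA^{3/2}\sqrt{\KL(\nu'|\nu)} .
\]
\end{lem}

When the Gaussian vectors are reused, the state depends on them, so the drift error is no longer centred given the past. The next lemma controls this effect through the information that the path carries about those vectors.

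\begin{lem}\label{lem:reuse}
Let $\Xi$ be independent of $W$, and let $\delta_n(x)=\delta_n(x,\Xi)$ be measurable and bounded by an $L^4$ function of $\Xi$. Let
\[
Y'_{t_{n+1}}=Y'_{t_n}+h(b_{t_n}+\delta_n)(Y'_{t_n})+\Delta W_n,\qquad Y'_0=0 .
\]
Let $a,\sigma,\alpha>0$ and $0<\kappa\le\min\{\alpha,1/4\}$, and let $B=B(\Xi)\ge0$ satisfy $\|B\|_2\le\alpha$. Suppose that, for every fixed $n$ and $x$:
\begin{itemize}
\item[(i)] there is a centred vector $\delta^\circ$, a function of $\Xi$, with $|\delta_n(x)-\delta^\circ|\le a$ and $\|\theta\cdot\delta^\circ\|_p\le\sigma(\sqrt{p/M}+p/M)$ for all unit vectors $\theta$ and $p\ge2$;
\item[(ii)] $\PP(|\delta_n(x)|^2>B+\alpha+\kappa z)\le\ee^{-z}$ for all $z\ge0$.
\end{itemize}
Then
\[
\KL(\Law(Y_1')|\nu)\le C\Big(a^2+\frac{\sigma^2\alpha}M+\frac{\sigma^2(1+\alpha^2)}{M^2}\Big).
\]
\end{lem}

\begin{proof}
Put $\delta_t:=\delta_n(Y'_{t_n})$ on $[t_n,t_{n+1})$, $\mathcal T:=\int_0^1|\delta_t|^2\dd t$ and $Z_t:=W_t+\int_0^t\delta_r\dd r$. Let $(\mathcal G_t)$ be the filtration of $Z$. The chain $Y'$ is obtained from $Z$ by the same nonanticipating map that produces $Y$ from $W$.

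The innovation process $Z_t-\int_0^t\E[\delta_r|\mathcal G_r]\dd r$ is a $(\mathcal G_t)$-Brownian motion \cite[Theorem 7.12]{LS}. The law of a Brownian motion with an adapted drift has entropy, relative to Wiener measure, at most half the expected energy of the drift \cite[Proposition 1]{Leh}. Therefore
\begin{equation}\label{eq:innov}
\KL(\Law(Y_1')|\nu)\le\frac12\int_0^1\E\big|\E[\delta_t|\mathcal G_t]\big|^2\dd t .
\end{equation}

By Girsanov's theorem given $\Xi$, the law of $(\Xi,Z_{[0,t]})$ has a positive density $D_t$ relative to the product of $\Law(\Xi)$ and Wiener measure. It satisfies $\log D_t=\int_0^t\delta\cdot\mathrm dW+\frac12\int_0^t|\delta|^2$, so $\|\log D_t\|_2\le\|\mathcal T\|_2+\frac12$. We shall twice use that $\E\,\ee^{S}\le1$ implies $\|S_+\|_2\le\sqrt2$.

Let $F:=(|\delta_t|^2-B-\alpha)_+/\kappa$. Under the product measure, $Y'_{t_n}$ is independent of $\Xi$. So (ii) gives $\E[\ee^{F/2}/D_1]\le2$, and hence $\|F\|_2\le2\|\mathcal T\|_2+6$. Integrating in time gives $\|\mathcal T\|_2\le2\alpha+\kappa(2\|\mathcal T\|_2+6)$. Since $\|\mathcal T\|_2$ is finite, $\|\mathcal T\|_2\le16\alpha$.

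Let $\bar D_t$ be the integral of $D_t$ in its first argument against $\Law(\Xi)$. The conditional law of $\Xi$ given $\mathcal G_t$ has entropy $K_t=\E[\log(D_t/\bar D_t)\mid\mathcal G_t]\ge0$ relative to $\Law(\Xi)$. Since $\E\log\bar D_t\ge0$ and $\E[1/\bar D_t]=1$,
\begin{equation}\label{eq:K}
\E K_t\le\tfrac12\E\mathcal T\le8\alpha,\qquad\|K_t\|_2\le16\alpha+2 .
\end{equation}
Expanding the exponential and using (i) gives $\log\E\,\ee^{\lambda\theta\cdot\delta^\circ}\le C\lambda^2\sigma^2/M$ for $0\le\lambda\le cM/\sigma$. The point $Y'_{t_n}$ is $\mathcal G_t$-measurable. So the variational formula for entropy, applied to the conditional law of $\Xi$, yields
\[
\lambda\,\theta\cdot\E[\delta_t|\mathcal G_t]\le\lambda a+K_t+C\lambda^2\sigma^2/M .
\]
Optimizing over $\lambda$ and $\theta$ gives $|\E[\delta_t|\mathcal G_t]|\le a+C\sigma(\sqrt{K_t/M}+K_t/M)$. Insert this and \eqref{eq:K} into \eqref{eq:innov}.
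\end{proof}

In the rest of the proof, $\Xi$ is the matrix with rows $\xi_j$, and $\sigma:=C_2A\sqrt\ell$ for a large absolute $C_2$. For fixed $n$ and $x$ we abbreviate $s=s_n$, $u=u_{t_n}(x)$ and $b=b_{t_n}(x)$. Recall that $\sqrt s\,|b|\le C\sqrt\ell$.

\medskip\noindent\emph{The gradient estimator.}
Let $\hat u$ and $\hat n$ be the sample means of $g$ and $\nabla g$ at the points $x+\sqrt s\,\xi_j$. The drift error is
\[
\delta=J/\hat u,\qquad J:=(\hat n-\nabla u)-b(\hat u-u),\qquad\hat u\ge\rho .
\]
The bounded differences inequality gives $\|\hat n-\nabla u\|_p\le CL\sqrt{p/M}$, and (G1) gives $\|\hat u-u\|_p\le CL\sqrt{sp/M}$. Hence $\|J\|_p\le CL\sqrt{\ell p/M}$. Since $\E J=0$,
\[
|\E\delta|=\Big|\E\frac{J(u-\hat u)}{u\hat u}\Big|\le\frac{\sigma^2}M .
\]
If $M\ge4\sigma^2$, Lemma \ref{lem:reuse} applies with $\delta^\circ=\delta-\E\delta$, $B=0$ and $a=\alpha=\kappa=\sigma^2/M$. It gives an entropy of at most $C\sigma^4/M^2$. Lemma \ref{lem:transfer} and $\ell\le2\sqrt A$ then give \eqref{eq:mc1}. If $M<4\sigma^2$, we use that both drifts are bounded by $A$, so the error is at most $2A\le CA^4/M$.

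\medskip\noindent\emph{The gradient-free estimator.}
Its drift contains the singular term $\bar\xi/\sqrt{s_n}$. We first spread this term evenly over time. Let
\[
c_n:=\sum_{i=n}^{N-1}\frac h{\sqrt{s_i}}\le2\sqrt{s_n},\qquad
Y'_{t_n}:=\widetilde Y^{\mathrm{free}}_{t_n}+(c_n-s_nc_0)\bar\xi .
\]
Then $Y'_0=0$ and $Y_1'=\widetilde Y^{\mathrm{free}}_1$. The averages $c_n/s_n$ increase with $n$, so $k:=(c_n-s_nc_0)/\sqrt{s_n}\in[0,2]$. Define
\[
\zeta_j:=\xi_j-k\bar\xi,\quad g_j:=g(x+\sqrt s\,\zeta_j),\quad
\hat u:=\frac1M\sum_jg_j,\quad\hat n:=\frac1{M\sqrt s}\sum_j\xi_j(g_j-\hat u).
\]
Substitution shows that $Y'$ has the form of Lemma \ref{lem:reuse}, with
\[
\delta=c_0\bar\xi+J/\hat u,\qquad J:=\hat n-b\hat u .
\]

\emph{Condition (i).} We have $\zeta_j\sim\mathcal N(0,\lambda\mathbf I_d)$ with $\lambda=1-(2k-k^2)/M\in[1-1/M,1]$. Thus $|\E\hat u-u|\le L\sqrt{sd}/M$. Gaussian integration by parts in $\xi_j-\bar\xi$, which is independent of $\bar\xi$, gives $\E\hat n=(1-1/M)\,\E\nabla g(x+\sqrt s\,\zeta_1)$. By Pinsker's inequality, the densities of $\zeta_1$ and $\xi_1$ differ by at most $\sqrt d/M$ in $L^1$ when $M\ge2$. Therefore
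\[
|\E J|\le CL\sqrt{\ell d}/M .
\]

The linear map $\Xi\mapsto(\zeta_j)_j$ is a contraction. So, as functions of $\Xi$, the mean $\hat u$ is $L\sqrt{s/M}$-Lipschitz, and
\[
S:=\Big(\frac1{ML^2s}\sum_j(g_j-\hat u)^2\Big)^{1/2}
\]
is $M^{-1/2}$-Lipschitz, with $\E S^2\le1$. The gradient of $\theta\cdot\hat n$ in $\Xi$ has norm at most $LM^{-1/2}(S+|\Xi\theta|/\sqrt M)$. Two applications of (G1) give
\[
\|\theta\cdot(J-\E J)\|_p\le CL\sqrt\ell\,\big(\sqrt{p/M}+p/M\big).
\]
Put $\delta^*:=c_0\bar\xi+(J-\E J)/\hat u$. Then
\[
|\theta\cdot\E\delta^*|=\Big|\E\frac{\theta\cdot(J-\E J)\,(\E\hat u-\hat u)}{\hat u\,\E\hat u}\Big|\le\frac{CA^2\sqrt\ell}M .
\]
So (i) holds with $\delta^\circ=\delta^*-\E\delta^*$ and $a=\sigma^2\sqrt d/M$.

\emph{Condition (ii).} We always have $|\bar\xi|\le\|\Xi\|/\sqrt M$, $|\hat n|\le LS\|\Xi\|/\sqrt M$ and $S\le\|\Xi\|$. Hence
\begin{equation}\label{eq:det}
|\delta|\le(2+AS)\|\Xi\|/\sqrt M+A\le CA(1+\|\Xi\|)^2 .
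\end{equation}
By (G2) and the standard bound $\E\|\Xi\|\le\sqrt d+\sqrt M$, the event $\Omega_0=\{\|\Xi\|>3\sqrt{d+M}\}$ has probability at most $\ee^{-(d+M)}$. Let $B$ be $\mathbf 1_{\Omega_0}$ times the square of the last expression in \eqref{eq:det}. Then $\|B\|_2\le CA^2/M$, and $|\delta|^2\le B$ on $\Omega_0$.

Suppose first that $d+z\ge M$. With probability at least $1-\ee^{-z}$ we have $S\le1+\sqrt{2z/M}$. Outside $\Omega_0$, \eqref{eq:det} then gives
\[
|\delta|^2\le CA^2\Big(1+\frac dM\Big)\Big(1+\frac zM\Big)\le C\sigma^2\Big(\frac dM+\frac{(d+M)z}{M^2}\Big).
\]
Suppose next that $d+z<M$. Apply (i) and Markov's inequality with $p=z+2d$ on a $\frac12$-net of the unit sphere with at most $5^d$ points. With probability at least $1-\ee^{-z}$ this gives $|\delta^\circ|^2\le C\sigma^2(d+z)/M$. Also $a^2\le\sigma^2d/M$, because $M\ge\sigma^2$.

So (ii) holds with $\alpha=2C_3\sigma^2d/M$ and $\kappa=C_3\sigma^2(d+M)/M^2\le\alpha$, for an absolute $C_3$. The hypothesis $M\ge CA^3\sqrt d$ ensures that $\kappa\le1/4$ and $\sigma^2d\le M^2$. Lemma \ref{lem:reuse} now gives an entropy of at most $C\sigma^4d/M^2$, and Lemma \ref{lem:transfer} gives \eqref{eq:mc2}.\qed

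\section{Conclusion}\label{sec:con}

For Lipschitz density ratios bounded below, the worst-case error of SFS is $\sqrt\beta\min\{\sqrt h,Lh/\sqrt\rho\}$ up to the factor $\ell^5$, in every dimension. Convergence of order one therefore carries a constant of order $L/\sqrt\rho$ rather than an exponential one, and it begins at $h\approx\rho/L^2$. Reusing the Gaussian vectors costs order $1/M$ with gradients and $\sqrt d/M$ without them. We have not determined whether the logarithmic factors are necessary, and we do not claim that the power $A^4$ in the Monte Carlo terms is optimal.

\appendix

\section{Proof of Proposition \ref{prop:point}}\label{app:point}

We drop the arguments $t,x$. We have $\nabla u=\E\nabla g(x+\sqrt s\,\xi)$ and $\nabla^2u=s^{-1/2}\E[\nabla g(x+\sqrt s\,\xi)\xi^{\mathsf T}]$. So $|\nabla u|\le L$, and Bessel's inequality, applied row by row, gives $\|\nabla^2u\|_\F\le L/\sqrt s$. Since $H=\nabla^2u/u-bb^{\mathsf T}$, this proves \eqref{eq:crude}.

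Let $w:=g(x+\sqrt s\,\xi)/u$. Then $\E w=1$, and $\|w\|_2\le A$ by (G1). For $p=2\ell$ and its conjugate $p'$, interpolation gives $\|w\|_{p'}\le\|w\|_2^{2/p}\le\ee$. By H\"older's inequality and (G3), a polynomial $P$ of degree $k\le2$ satisfies
\[
\E[wP(\xi)^2]\le C\ell^k\|P\|_2^2 .
\]
For bounded $\phi$, a vector $\theta$ and a symmetric matrix $S$, differentiating the Gaussian kernel gives
\begin{align*}
\theta\cdot\nabla Q_s(\phi g)/u&=s^{-1/2}\,\E[w\,\phi(x+\sqrt s\,\xi)\,\theta\cdot\xi],\\
\mathrm{tr}(S\nabla^2Q_s(\phi g))/u&=s^{-1}\,\E[w\,\phi(x+\sqrt s\,\xi)(\xi\cdot S\xi-\mathrm{tr}\,S)] .
\end{align*}
Since $\|\xi\cdot S\xi-\mathrm{tr}\,S\|_2=\sqrt2\|S\|_\F$, Cauchy--Schwarz yields
\begin{equation}\label{eq:level}
\frac{|\nabla Q_s(\phi g)|}u\le C\sqrt{\frac\ell s}\,\|\phi\|_{L^2(\mu_{t,x})},\qquad
\frac{\|\nabla^2Q_s(\phi g)\|_\F}u\le\frac{C\ell}s\,\|\phi\|_{L^2(\mu_{t,x})} .
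\end{equation}
Taking $\phi=1$ gives $|b|\le C\sqrt{\ell/s}$ and $\|H\|_\F\le C\ell/s$. If $u\le L\sqrt s$, then $s^{-1/2}\le2L/m$, and these bounds imply \eqref{eq:fine}. If $u>L\sqrt s$, then $m\le2u$, and \eqref{eq:crude} implies \eqref{eq:fine}.

Next take $\phi=\psi-v_t(x)$, with the constant $v_t(x)$ held fixed. At the point $x$,
\[
\nabla v=\nabla Q_s(\phi g)/u,\qquad
\nabla^2v=\nabla^2Q_s(\phi g)/u-b\,\nabla v^{\mathsf T}-\nabla v\,b^{\mathsf T}.
\]
So \eqref{eq:level} gives \eqref{eq:v}.

Finally, let $\psi$ be bounded and Lipschitz, and put $F:=\psi(x+\sqrt s\,\xi)-Q_s\psi(x)$. By (G1) and (G2),
\[
u\,\Var_{\mu_{t,x}}\psi\le\E[g(x+\sqrt s\,\xi)F^2]\le u\,\E F^2+2L\sqrt s\,\E[|F||\nabla F|]\le2ms\,Q_s|\nabla\psi|^2(x).
\]
Since $g\ge\rho$, we have $Q_s|\nabla\psi|^2(x)\le(u/\rho)\int|\nabla\psi|^2\dd\mu_{t,x}$. This proves the Poincar\'e inequality.\qed

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

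By Proposition \ref{prop:point}, $\mu=\mu_{0,0}$ has Poincar\'e constant at most $2A$. Applying (G4) to $F\sqrt g$ gives
\[
\Ent_\mu(F^2)\le4\int|\nabla F|^2\dd\mu+\big(L^2/\rho^2+\log(1/\rho)\big)\int F^2\dd\mu .
\]
Rothaus' lemma \cite[Section 5.1]{BGL} states that $\Ent_\mu(F^2)\le\Ent_\mu((F-\int F\dd\mu)^2)+2\Var_\mu F$. So $\mu$ satisfies a logarithmic Sobolev inequality with constant $CA^3$. By the Otto--Villani theorem, in the form of \cite{BoGL} for absolutely continuous measures,
\begin{equation}\label{eq:tal}
\W^2(\pi,\mu)\le CA^3\,\KL(\pi|\mu)\qquad\text{for all }\pi .
\end{equation}

We may assume $\KL(\nu'|\nu)<\infty$. Construct $Y\sim\nu$ and $X,X'\sim\mu$ on one space, so that $(X,Y)$ is an optimal coupling and $|X'-Y|\le2A$. The second coupling is the synchronous one, since the drift is bounded by $A$. Put $r:=(\mathrm d\nu'/\mathrm d\nu)(Y)$. Let $X'':=X$ on $\{r\le2\}$ and $X'':=X'$ otherwise. Under $r\cdot\PP$, the variable $Y$ has law $\nu'$, and $X''$ has law $k\mu$ with
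\[
k(x)=\E[r\mathbf 1_{\{r\le2\}}\mid X=x]+\E[r\mathbf 1_{\{r>2\}}\mid X'=x].
\]
The function $\Psi(y):=|y|\log(1+|y|)$ is convex and satisfies $\Psi(y+y')\le2\Psi(y)+2\Psi(y')$. On $[-1,\infty)$ it is comparable to $(1+y)\log(1+y)-y$. In particular $\E\Psi(r-1)\le C\,\KL(\nu'|\nu)$. By Jensen's inequality,
\[
\KL(k\mu|\mu)\le C\,\E\Psi(r\mathbf 1_{\{r\le2\}}-1)+C\,\E\Psi(r\mathbf 1_{\{r>2\}})\le C\,\E\Psi(r-1)\le C\,\KL(\nu'|\nu).
\]
Moreover,
\[
\W^2(\nu',k\mu)\le\E[r|Y-X''|^2]\le2\W^2(\nu,\mu)+4A^2\,\E[r\mathbf 1_{\{r>2\}}]\le2\W^2(\nu,\mu)+CA^2\,\KL(\nu'|\nu).
\]
The triangle inequality and \eqref{eq:tal} complete the proof.\qed

\end{document}
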